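# In-Sample Gains Carry Over: A Model-Free Guarantee for the Big Data Newsvendor with Pooled Service Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the in-sample advantage of end-to-end learning over Estimate-Then-Optimize (ETO) survives out of sample in high dimensions. We answer this for a Gaussian-weighted average of the newsvendor cost over all service levels, with linear ordering rules that share one slope. Demand needs a bounded fourth moment but may depend on the features arbitrarily. The features need bounded fourth moments, concentrated quadratic forms and a bounded sample covariance. With an explicit safety-stock correction, ridge-regularized Direct Policy Optimization (DPO) has asymptotic out-of-sample cost at most $n/(n-\mathrm{df})$ times its in-sample cost, up to an arbitrarily small slack. Here $\mathrm{df}$ is the ridge degrees of freedom. For ETO with ideal safety stocks, the same relation is an equality. Suppose further that $n/p\to\delta>1$ and the design is well conditioned. Then, as the regularization becomes small, DPO never loses to least squares, beats it strictly unless its residuals are asymptotically Gaussian, and comes within a factor $\delta/(\delta-1)$ of the best shared-slope rule. At the single service level $1/2$, no learner of linear rules can guarantee this factor for large $\delta$.

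## 1 Introduction

A manager who orders inventory from feature data can fit a demand model and optimize against it, which is ETO. Alternatively, the manager can train on the inventory cost itself, either through a model (Integrated-Learning-Optimization, ILO) or directly over ordering rules (DPO) [2, 3]. The end-to-end methods win on the training set by construction. What is that win worth on new data?

With a fixed number of features, ETO is preferable when its model is correct, and integrated learning is preferable when the model is sufficiently wrong [4, 5]. Qiao and Murthy [1] took the question to the regime where the number of features $p$ is proportional to the sample size $n$. For Gaussian features and linear Gaussian demand, they computed the limiting regrets with the convex Gaussian min-max theorem [6] and found numerically that ETO wins throughout.

This leaves open the case for which end-to-end learning is intended: many features and a wrong model. Integrated training then reduces bias and may increase overfitting, and both effects are of constant order. One would expect the winner to depend on the demand law.

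We exhibit a newsvendor objective for which it does not. The objective averages the cost over service levels, and the ordering rules share one slope. Under Assumption 1, which imposes no demand model, we bound the overfitting of DPO by an observable factor (Theorem 2). ETO overfits by exactly this factor, so any in-sample advantage of DPO carries over (Theorem 3). For well-conditioned designs with $n/p\to\delta>1$ and small regularization, DPO therefore dominates least squares and has relative regret at most $1/(\delta-1)$ (Theorem 4). At the single service level $1/2$, worst-case relative regret is at least of order $(\delta\log\delta)^{-1/2}$ (Proposition 5).

The estimator itself is classical. It minimizes Jaeckel's rank dispersion with normal scores [7], a weighted form of composite quantile regression [8]; see [9] for recent work. In a fixed-dimensional linear model with independent errors, its efficiency is at least that of least squares by the Chernoff–Savage theorem [10].

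Sharp high-dimensional risk formulas for general losses were developed for linear models [6, 11]. The closest result that allows misspecification is the Moreau-envelope bound of Zhou et al. [12]. Our inequality (14) has the same form, but theirs requires Gaussian features and a response that depends on few linear projections. Other risk estimates rely on Gaussian linear models [13] or on smooth losses [14]. The factor $n/(n-\mathrm{df})$ comes from generalized cross-validation [15], and the ETO identity in Theorem 3 is essentially known [16, 17]. Our contribution is that this factor also bounds a nonlinear, nonsmooth end-to-end learner, without a demand model or Gaussian features.

## 2 The Pooled Newsvendor Model & Estimation Approaches

We observe $n$ independent copies $(X_i,D_i)$ of a feature-demand pair $(X,D)\in\mathbb R^p\times\mathbb R$. The dimension $p$ and the law of the pair may depend on $n$. Let $\mathbf X$ be the design matrix and $\mathbf D$ the demand vector. Expectations over a new pair are conditional on the data. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

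At service level $\tau\in(0,1)$, ordering $w$ costs $L_\tau(w-D)$, where $L_\tau(x)=(1-\tau)x^++\tau(-x)^+$. A policy consists of a slope $\theta$ and a nondecreasing safety-stock schedule $T$. At level $\tau=\Phi(z)$ it orders $\theta^\top X+T(z)$. Its *pooled cost* is

$$\mathcal C(\theta,T)=\int_{\mathbb R}E\,L_{\Phi(z)}\big(\theta^\top X+T(z)-D\big)\,dz. \tag{1}$$

This is a quantile-weighted score [18] with weight $d\tau/\phi(\Phi^{-1}(\tau))$. In the model of [1], the oracle's cost at level $\tau$ is $\sigma\phi(\Phi^{-1}(\tau))$. There, $\mathcal C/\sigma$ is the policy's cost relative to the oracle, averaged uniformly over service levels.

For a square-integrable $Y$ with quantile function $Q_Y$, define

$$J(Y)=\int_0^1Q_Y(u)\,\Phi^{-1}(u)\,du .$$

Write $J(\theta)=J(D-\theta^\top X)$. Let $\hat J(\theta)$ be the same functional of the empirical law of $\mathbf D-\mathbf X\theta$, and let $\hat s(\theta)$ be the standard deviation of that law.

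**Lemma 1.** *Let $Y=D-\theta^\top X$. Then $\min_T\mathcal C(\theta,T)=J(\theta)$, attained at $T=Q_Y\circ\Phi$. If $T$ has at most linear growth and $T(\pm\infty)=\pm\infty$, then*

$$\mathcal C(\theta,T)=E\Psi(Z)+E\sup_z\{zY-\Psi(z)\},\qquad \Psi(z)=\int_0^zT. \tag{2}$$

**Estimate-Then-Optimize (ETO):** Ridge regression with a free intercept gives

$$\hat\theta_{\mathtt{ETO}}=\arg\min_\theta\ \hat s(\theta)^2+\eta|\theta|^2 .$$

For $\eta=0$ we call this $\hat\theta_{\mathtt{OLS}}$. We grant ETO the best possible safety stocks, so its cost is $J(\hat\theta_{\mathtt{ETO}})$.

**Integrated-Learning-Optimization (ILO):** A linear Gaussian model prescribes $T(z)=\theta_0+sz$. By (2), the in-sample pooled cost of this policy is

$$\frac s2+\frac1{2sn}\sum_i(D_i-\theta_0-\theta^\top X_i)^2 .$$

Its infimum over $(\theta_0,s)$ is $\hat s(\theta)$. For the pooled cost, ILO is therefore exactly least squares.

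**Direct Policy Optimization (DPO):** Leaving $T$ free gives in-sample cost $\hat J(\theta)$ and the convex program

$$\hat\theta_{\mathtt{DPO}}=\arg\min_\theta\ \hat J(\theta)^2+\eta|\theta|^2,\qquad\eta>0. \tag{3}$$

The residual quantile function $\hat Q$ understates future errors, so we widen it. Set

$$\mathrm{df}=\operatorname{tr}\big[\mathbf X(\mathbf X^\top\mathbf X+n\eta I)^{-1}\mathbf X^\top\big],\qquad \hat\lambda=\frac{\mathrm{df}}{n-\mathrm{df}}\,\hat J(\hat\theta_{\mathtt{DPO}}).$$

Fix an arbitrarily small floor $\lambda_0>0$. At level $\tau$, DPO orders

$$\hat\theta_{\mathtt{DPO}}^\top X+\hat Q(\tau)+\max\{\hat\lambda,\lambda_0\}\,\Phi^{-1}(\tau). \tag{4}$$

We denote the out-of-sample pooled cost of this policy by $\mathcal C_{\mathtt{DPO}}$.

## 3 A Sharp Bound on Out-of-Sample Costs in High Dimensions

**Assumption 1.** For some constant $K$, as $n\to\infty$:

- (a) $ED^4\le K$, and $E(v^\top X)^4\le K$ for every unit vector $v$.
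- (b) $\sup_{\|G\|\le1}\operatorname{Var}(X^\top GX)=o(n^2)$.
- (c) $\|\mathbf X^\top\mathbf X\|\le Kn$ with probability tending to one.

Demand may be nonlinear, heteroscedastic or discrete, and $p$ may exceed $n$. For $p$ proportional to $n$, the feature conditions hold for isotropic log-concave vectors, for vectors with i.i.d. standardized coordinates having a finite fourth moment, and for bounded linear images of either [19, 20]. Our coordinates are of order one, whereas [1] scales them by $p^{-1/2}$.

**Theorem 2.** *Under Assumption 1, for fixed $\eta,\lambda_0>0$,*

$$\boxed{\ \mathcal C_{\mathtt{DPO}}\le\frac{n}{n-\mathrm{df}}\,\hat J(\hat\theta_{\mathtt{DPO}})+\lambda_0+o_P(1).\ }$$

*Moreover, for fixed $M$ and any convex $M$-Lipschitz $\psi$, possibly chosen from the data,*

$$E\psi(D-\hat\theta_{\mathtt{DPO}}^\top X)\le\frac1n\sum_i\psi(D_i-\hat\theta_{\mathtt{DPO}}^\top X_i)+M\hat\lambda+o_P(1). \tag{5}$$

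Inequality (5) bounds the overfitting of the DPO slope at each individual service level.

The proof adds a small batch of fresh observations and bounds how far the fit moves toward them. Although $\hat J$ is piecewise linear, $\hat J^2$ is at least as curved as squared error in the direction in which the batch pulls. This is because the KKT multipliers of (3) are dominated by a Gaussian, while the pull is asymptotically an independent Gaussian. Every rotation of the two is again a feasible multiplier vector.

## 4 Discriminating ETO vs DPO without a Demand Model

**Theorem 3.** *Under Assumption 1, for fixed $\eta,\lambda_0>0$,*

$$J(\hat\theta_{\mathtt{ETO}})=\frac n{n-\mathrm{df}}\,\hat J(\hat\theta_{\mathtt{ETO}})+o_P(1).$$

*Consequently,*

$$J(\hat\theta_{\mathtt{ETO}})-\mathcal C_{\mathtt{DPO}}\ \ge\ \frac n{n-\mathrm{df}}\Big[\hat J(\hat\theta_{\mathtt{ETO}})-\hat J(\hat\theta_{\mathtt{DPO}})\Big]-\lambda_0-o_P(1).$$

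*If $(X,D)$ is jointly Gaussian, then $|\hat\theta_{\mathtt{DPO}}-\hat\theta_{\mathtt{ETO}}|=o_P(1)$, and the boxed bound is an equality up to $\lambda_0+o_P(1)$.*

Because of the penalty, the observable bracket need not be positive. This obstacle disappears as $\eta$ becomes small.

**Assumption 2.** We have $n/p\to\delta\in(1,\infty)$ and $\operatorname{Cov}(X)\succeq I/K$. For each $\delta'>1$ there is $c>0$ such that $\sum_{i\le\delta'p}(1,X_i)(1,X_i)^\top\succeq cpI$ with probability tending to one.

The two isotropic examples above qualify, by [19] applied to $(1,X)$ times an independent random sign.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) There is a constant $C$ such that, for all fixed $\eta,\lambda_0>0$,*

$$\mathcal C_{\mathtt{DPO}}\le\min\Big\{J(\hat\theta_{\mathtt{OLS}}),\ \frac{\delta}{\delta-1}\min_{\theta,T}\mathcal C(\theta,T)\Big\}+C\sqrt\eta+\lambda_0+o_P(1).$$

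*(b) Let $\hat\Delta=\hat s(\hat\theta_{\mathtt{OLS}})^2-\hat J(\hat\theta_{\mathtt{OLS}})^2$. For every $\Delta>0$ there is $c>0$ such that, for all fixed $\eta,\lambda_0\in(0,c]$,*

$$P\big(\hat\Delta\ge\Delta\ \text{ and }\ \mathcal C_{\mathtt{DPO}}>J(\hat\theta_{\mathtt{OLS}})-c\big)\to0 .$$

The statistic $\hat\Delta$ is the squared Wasserstein distance from the least-squares residuals to the nearest normal law [21]. Persistent curvature in their normal Q–Q plot thus certifies that DPO is strictly cheaper out of sample. The Gaussian model of [1] is a case in which the two methods tie.

The factor $\delta/(\delta-1)$ requires no density or margin condition. Such a guarantee can fail without pooling.

**Proposition 5.** *There are $c,\delta_0>0$ with the following property. Let $\delta=n/p\ge\delta_0$ and $X\sim\mathcal N(0,I_p)$. For every algorithm that outputs an affine ordering rule, some conditional law of $D$ on $\{0,2\}$ makes its expected cost at level $1/2$ at least $1+c/\sqrt{\delta\log\delta}$ times that of the best affine rule.*

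Theorems 2–4 are asymptotic, and we give no rates. The dominance concerns the pooled cost and is not claimed level by level. Assumption 1(b) excludes designs with markedly unequal leverages.

## References

[1] Z. Qiao and K. Murthy. A sharp comparison of prescriptive analytic frameworks for the big data newsvendor problem. Manuscript, 2025.

[2] G.-Y. Ban and C. Rudin. The big data newsvendor: Practical insights from machine learning. *Operations Research*, 2019.

[3] A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

[4] A. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization: A stochastic dominance perspective. arXiv:2304.06833, 2023.

[5] A. Elmachtoub, H. Lam, H. Lan, and H. Zhang. Dissecting the impact of model misspecification in data-driven optimization. *AISTATS*, 2025.

[6] C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory*, 2018.

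[7] L. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, 1972.

[8] H. Zou and M. Yuan. Composite quantile regression and the oracle model selection theory. *Ann. Statist.*, 2008.

[9] J. Tu, S. Wu, Y. Zhang, and W.-X. Zhou. Generalized rank regression. arXiv:2605.23318, 2026.

[10] H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 1958.

[11] N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[12] L. Zhou, F. Koehler, P. Sur, D. Sutherland, and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*, 2022.

[13] P. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference*, 2023.

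[14] K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B*, 2020.

[15] G. Golub, M. Heath, and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 1979.

[16] P. Patil, A. Rinaldo, and R. Tibshirani. Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. *AISTATS*, 2022.

[17] L. Steinberger and H. Leeb. Conditional predictive inference for stable algorithms. *Ann. Statist.*, 2023.

[18] T. Gneiting and R. Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econ. Statist.*, 2011.

[19] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 2018.

[20] A. Pajor and L. Pastur. On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.*, 2009.

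[21] E. del Barrio, J. Cuesta-Albertos, C. Matrán, and J. Rodríguez-Rodríguez. Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.*, 1999.

[22] F. Chung, R. Graham, and R. Wilson. Quasi-random graphs. *Combinatorica*, 1989.

## A The Pooled Cost and Its Dual

### A.1 Proof of Lemma 1

At level $\tau$, the best intercept is $Q_Y(\tau)$. Its cost is $\int_0^1Q_Y(u)(\tau-1\{u\le\tau\})\,du$. The first claim follows from Fubini's theorem and

$$\int\big(\Phi(z)-1\{u\le\Phi(z)\}\big)\,dz=\Phi^{-1}(u).$$

For the second claim, let $T$ cross the value $y$ at $z_y$. The pooled loss at $Y=y$ is

$$\int(T(z)-y)\big(1\{z>z_y\}-\Phi(z)\big)\,dz=E[\Psi(Z)-yZ]-[\Psi(z_y)-yz_y].$$

Since $z_y$ maximizes $zy-\Psi(z)$, this gives (2). ∎

### A.2 Dual Representation

Write $U\preceq Z$ if $Ef(U)\le Ef(Z)$ for every convex $f$. Then

$$J(Y)=\max\{E[UY]:U\preceq Z\}, \tag{6}$$

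where the maximum is over joint laws. Indeed, take $T=Q_Y\circ\Phi$. Young's inequality gives

$$E[UY]\le E\Psi(U)+E\Psi^*(Y)\le E\Psi(Z)+E\Psi^*(T(Z))=E[ZT(Z)]=J(Y),$$

with equality for $(U,Y)=(Z,T(Z))$.

Thus $J$ is sublinear and shift invariant, $0\le J(Y)\le\operatorname{sd}(Y)$, and

$$|J(Y)-J(Y')|\le\min\big\{\|Y-Y'\|_2,\ 3^{1/4}\|Y-Y'\|_{4/3}\big\}.$$

Hence two weakly close laws with bounded second moments have close values of $J$. They are also close in the Wasserstein distance $W_1$.

For an index set $I$, put $\langle x,y\rangle_I=|I|^{-1}\sum_{i\in I}x_iy_i$ and $\|x\|_I^2=\langle x,x\rangle_I$. We omit $I$ when it is the whole sample. Let $J_I(y)$ be $J$ of the empirical law of $(y_i)_{i\in I}$.

Call a vector $a$ *feasible* if its empirical law is $\preceq Z$. By (6) and conditioning on the index, $J_I(y)$ is the maximum of $\langle a,y\rangle_I$ over feasible $a\in\mathbb R^I$. A feasible vector has mean square at most $1$ and mean fourth power at most $3$. Negating it or appending zeros preserves feasibility.

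## B Two Probabilistic Tools

### B.1 Homogeneity of the Hat Matrix

Take a sample of size $N\asymp n$. Put $S=\mathbf X^\top\mathbf X+N\eta I$, $H=\mathbf XS^{-1}\mathbf X^\top$ and $\Sigma=EXX^\top$. Define

$$t_N=\operatorname{tr}(\Sigma S^{-1}),\qquad\gamma=\frac{t_N}{1+t_N},\qquad\omega=N(1-\gamma)^2\operatorname{tr}(\Sigma S^{-1}\Sigma S^{-1}).$$

Assumption 1 gives $\|\Sigma\|\le\sqrt K$ and $\operatorname{tr}\Sigma=O(n)$. These three quantities are therefore bounded, and deleting an observation changes them by $O(1/N)$.

**Lemma 6.** *Under Assumption 1, with $\eta>0$:*

*(a) $H_{11}$ and $\operatorname{tr}H/N$ both equal $\gamma+o_P(1)$, and $NX_1^\top S^{-1}\Sigma S^{-1}X_1=\omega+o_P(1)$.*

*(b) $\sum_{j\ne1}H_{1j}^4=O_P(1/N)$.*

*(c) Let $G_{ij}=NH_{ij}^2-(1-\gamma)^2\omega$ for $i\ne j$, and $G_{ii}=0$. Then $\sup_{f\in[-1,1]^N}\|Gf/N\|=o_P(1)$.*

*Proof.* Let $S_1=S-X_1X_1^\top$. The Sherman–Morrison formula gives

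$$S^{-1}X_1=\frac{S_1^{-1}X_1}{1+X_1^\top S_1^{-1}X_1}.$$

Apply Assumption 1(b) conditionally on $S_1$ to obtain the claims about index $1$ in (a). By exchangeability and boundedness, their errors also vanish in absolute value on average over indices. This proves (a).

For $j\ne1$, we have $H_{j1}=(1-H_{11})m_j^\top X_1$, where $m_j=S_1^{-1}X_j$ is independent of $X_1$. Also $\sum_jm_jm_j^\top\preceq I/(N\eta)$. Assumption 1(a) now gives (b).

For (c) we use the codegree argument for quasi-random graphs [22]. Let $f_j$ be bounded weights that do not depend on $X_1$. Apply Assumption 1(b) to $\sum_jf_jm_jm_j^\top$, and apply (a) to the sample without $X_1$. This gives

$$\frac1N\sum_jG_{j1}f_j=o_P(1). \tag{7}$$

Let $G^L=\min(G,L)$ entrywise. Deleting $X_1$ changes $H_{j2}$ by $H_{j1}H_{12}/(1-H_{11})$, a vector of Euclidean norm $o_P(1)$. It thus changes the bounded numbers $G^L_{j2}$ by $o_P(1)$ in mean square. By (b), Cauchy–Schwarz and (7),

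$$\frac1N\sum_jG_{j1}G^L_{j2}\to0$$

in probability, and in $L^1$ by boundedness.

The entries of $Gf/N$ are bounded. Hence, uniformly over $f\in[-1,1]^N$,

$$\|Gf/N\|^2\le\frac1{N^2}\sum_{i,k}\Big|\frac1N\sum_jG_{ji}G^L_{jk}\Big|+\frac C{N^2}\sum_{i,j}(G_{ij}-L)^+ .$$

The first term vanishes by exchangeability. The second has mean at most $CE\min\{1,(N/L)\sum_{j\ne1}H_{1j}^4\}$, which by (b) is small for large $L$. ∎

### B.2 A Bessel Inequality for the Pooled Cost

**Lemma 7.** *Let $a\in\mathbb R^N$ be deterministic and feasible. Let $w=\sum_i\zeta_i$ be a sum of independent centered vectors in $\mathbb R^N$, with covariance $\Gamma$. Suppose that, for a bounded sequence $v\ge0$,*

$$\frac1N\sum_{i,j}E|\zeta_{ij}|^3\to0,\qquad\|\Gamma\|_F^2=O(N),\qquad\frac1N\sum_j|\Gamma_{jj}-v|\to0. \tag{8}$$

*Let $I=\{1,\dots,N\}$. If $\zeta_i$ is a function of $\chi_i$ for i.i.d. Bernoulli$(\epsilon)$ variables $\chi_1,\dots,\chi_N$, with fixed $\epsilon\in(0,1)$, we also allow $I=\{i:\chi_i=0\}$ or $I=\{i:\chi_i=1\}$.*

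*Then $\|w\|_I^2=v+o_P(1)$. Uniformly over $y$ with $\|y\|_I$ bounded,*

$$\langle a,y\rangle_I^2\le J_I(y)^2+o_P(1),\qquad\langle w,y\rangle_I^2\le v\big[J_I(y)^2-\langle a,y\rangle_I^2\big]+o_P(1).$$

*Proof.* Let $U$ have the empirical law of $a$, and let $Z'$ be an independent standard normal variable. By (8) and Lyapunov's theorem, $(w_j,w_k)$ is asymptotically $\mathcal N(0,vI_2)$ for all but $o(N^2)$ pairs. In the Bernoulli case, dropping the negligible summands $\zeta_j,\zeta_k$ makes this pair independent of $(\chi_j,\chi_k)$.

A second-moment computation with smooth bounded test functions shows that the empirical law of $(a_j,w_j)_{j\in I}$ approaches the law of $(U,\sqrt vZ')$ weakly, in probability. Rosenthal's inequality bounds the average third absolute moments, so the approximation holds in $W_2$. In particular, $\|w\|_I^2=v+o_P(1)$.

Given $y$, glue this coupling to a variable $Y$ with the empirical law of $y$ on $I$. Then

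$$\langle a,y\rangle_I=E[UY]+o_P(1),\qquad\langle w,y\rangle_I=\sqrt v\,E[Z'Y]+o_P(1),$$

uniformly in $y$. For every angle $\alpha$ we have $U\cos\alpha+Z'\sin\alpha\preceq Z$. So (6) gives $E[UY]^2+E[Z'Y]^2\le J(Y)^2$. ∎

We apply Lemma 7 conditionally, with (8) holding in probability. Passing to subsequences justifies this.

## C Proof for Theorem 2

### C.1 Setup and Goal

Fix a small $\epsilon>0$. Choose sizes $m,N\asymp n$ with $N\le2n$ and $(1-\epsilon)N-m\asymp n^{2/3}$. Draw a *pool* of $N$ observations, together with independent Bernoulli$(\epsilon)$ marks $\chi_i$. Put $A=\{i:\chi_i=0\}$ and $B=\{i:\chi_i=1\}$. The *small sample* consists of the first $m$ members of $A$. With probability tending to one, $0\le|A|-m=o(n)$.

In this appendix, $\mathbf X$ and $\mathbf D$ refer to the pool, and all inequalities hold with probability tending to one. Constants in $O(\cdot)$ may depend on $\eta$ and $M$, but not on $\epsilon$. Terms $o_P(1)$ vanish for fixed $\epsilon$.

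For later use we allow the penalty to have a center. Let $\theta_c$ and $\theta_c'$ be bounded vectors determined by the small sample and by the pool respectively, with $d_c=\theta'_c-\theta_c=O(\sqrt\epsilon)$. Let $\theta$ minimize $\hat J^2+\eta|\cdot-\theta_c|^2$ on the small sample, and let $\theta'$ minimize $\hat J^2+\eta|\cdot-\theta_c'|^2$ on the pool. Write $\hat J,\hat J'$ for their in-sample costs, and set

$$d=\theta'-\theta,\qquad r=\mathbf D-\mathbf X\theta,\qquad r'=\mathbf D-\mathbf X\theta',$$

$$F(\vartheta)=J_A(\mathbf D-\mathbf X\vartheta)^2+\eta|\vartheta-\theta_c|^2 .$$

Comparison with the centers shows that $|\theta|,|\theta'|,\|r\|,\|r'\|=O(1)$.

Let $t=\mathrm{df}/(m-\mathrm{df})$, computed on the small sample. By Lemma 6(a), $t=t_m+o_P(1)$. Since $S$ increases with the sample, the corresponding traces $t_A$ and $t_N$ are at most $t+o_P(1)$.

**Lemma 8.** *Let Assumption 1 hold.*

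*(i) We have $|d|=O(\sqrt\epsilon)$ and*

$$\eta|d|^2-o_P(1)\le F(\theta')-F(\theta)\le\epsilon t\hat J^2+2\eta\,d^\top d_c+O(\epsilon^{3/2}).$$

*(ii) Let $g=g(X,D)$ be a function determined by the small sample, with $|g|\le M$. Put $g_i=g(X_i,D_i)$ and $\xi=|A|^{-1}\sum_{i\in B}(g_iX_i-E[gX])$. Uniformly over bounded vectors $e$,*

$$(\xi^\top e)^2\le\frac{\epsilon}{1-\epsilon}\,t\,Eg^2\,\big[F(\theta+e)-F(\theta)\big]+o_P(1).$$

### C.2 The Two KKT Systems

There is a feasible multiplier $a$, determined by the small sample, that attains $\hat J$ and satisfies

$$\hat J\,\frac1m\sum_ia_iX_i=\eta(\theta-\theta_c).$$

Extend it by zeros to $A$. Both $\langle a,r\rangle_A$ and $J_A(r)$ equal $\hat J+o_P(1)$. For bounded $e$ and $y=r-\mathbf Xe$, expanding the penalty gives

$$\begin{aligned}F(\theta+e)-F(\theta)&=J_A(y)^2-2\hat J\langle a,y\rangle_A+\hat J^2+\eta|e|^2+o_P(1)\\&\ge J_A(y)^2-\langle a,y\rangle_A^2+\eta|e|^2-o_P(1).\end{aligned} \tag{9}$$

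Taking $e=d$ proves the lower bound in (i).

Similarly, there is a feasible $a'$, determined by the pool, with

$$\langle a',r'\rangle=\hat J',\qquad\hat J'\,\mathbf X^\top a'/N=\eta(\theta'-\theta'_c).$$

The marks are independent of $(a',r')$, and $\max_ia_i'^2\le\sqrt{3N}$. Chebyshev's inequality and Section A.2 show that $\langle a',r'\rangle_A$ and $J_A(r')$ both equal $\hat J'+o_P(1)$.

Put $u_i=(\chi_i-\epsilon)a_i'$ and $\xi'=\mathbf X^\top u/N$. Then $\|u\|^2\le\epsilon+o_P(1)$, so $|\xi'|=O(\sqrt\epsilon)$. Also

$$\frac1N\mathbf X^\top a'=\frac1{|A|}\sum_{i\in A}a_i'X_i+\frac{\xi'}{1-\epsilon}+o_P(1).$$

Define $V=J_A(r)^2-\langle a',r\rangle_A^2+\eta|d|^2$. Expanding $F(\theta)-F(\theta')$ around $\theta'$, as in (9), yields

$$F(\theta')-F(\theta)+V\le\frac{2\hat J'}{1-\epsilon}\,\xi'^\top d+2\eta\,d^\top d_c+o_P(1). \tag{10}$$

### C.3 Removing the Batch: Proof of Lemma 8(i)

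Condition on the pool. Let $H_0$ be its hat matrix $H$ with the diagonal set to zero, and take $w=H_0u$. We check the three conditions in (8).

- The Lyapunov sum is at most $N^{-1}\sum_i|a_i'|^3\sum_{j\ne i}|H_{ij}|^3$. The inner sums are at most one and vanish in probability by Lemma 6(b). Hölder's inequality finishes the check.
- We have $\Gamma=\epsilon(1-\epsilon)H_0\operatorname{diag}(a'^2)H_0$ and $\|H_0\|\le1$. Hence $\|\Gamma\|_F^2\le3N$.
- Lemma 6(c), applied to $\min(a_i'^2,L)/L$, shows that the $\Gamma_{jj}$ are constant up to a vanishing average error. The truncation costs $O(1/L)$ on average, because the rows of $H$ have Euclidean norm at most one.

Lemma 7 thus applies to $(a',w)$ on $A$, on $B$ and on the pool, with a common $v$. In particular $V\ge\eta|d|^2-o_P(1)$. Together with (9) and (10), this gives

$$2\eta|d|^2\le O(\sqrt\epsilon)\,|d|+o_P(1).$$

So $|d|=O(\sqrt\epsilon)$ and $\hat J'=\hat J+O(\sqrt\epsilon)$.

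Let $R=NS^{-1}$. The definition of $H$ gives the identities

$$\xi'^\top d=\langle Hu,\mathbf Xd\rangle+\eta(R\xi')^\top d,\qquad\|Hu\|^2+\eta|R\xi'|^2=\langle u,Hu\rangle .$$

Lemma 6(a) gives $\|Hu-w-\gamma u\|=o_P(1)$. Also $\langle u,w\rangle$ is centered with variance $O(1/N)$, so $\langle u,Hu\rangle=\gamma\|u\|^2+o_P(1)$. The two identities become

$$\begin{aligned}(1-\gamma)\,\xi'^\top d&=\langle w,\mathbf Xd\rangle+\eta(R\xi')^\top d+o_P(1),\\ v+\eta|R\xi'|^2&\le\epsilon\gamma(1-\gamma)+o_P(1).\end{aligned} \tag{11}$$

Since $\|w\|_B=O(\sqrt\epsilon)$ and $\|\mathbf Xd\|_B=O(1)$, replacing $\langle w,\mathbf Xd\rangle$ by $\langle w,\mathbf Xd\rangle_A$ costs $O(\epsilon^{3/2})$.

Next, $N^{-1}\sum_j(1-\chi_j)w_jr_j'$ is a linear form plus an off-diagonal quadratic form in the centered marks. Each has variance $O(\max_ia_i'^2/N)$, which vanishes. As $\mathbf Xd=r-r'$, we get

$$\langle w,\mathbf Xd\rangle_A=\langle w,r\rangle_A+o_P(1).$$

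Apply Lemma 7 with $y=r$, and then Cauchy–Schwarz in (11). Since $\gamma/(1-\gamma)=t_N$,

$$\xi'^\top d\le\sqrt{\epsilon tV^+}+O(\epsilon^{3/2}).$$

Hence $2\hat J'\,\xi'^\top d\le V+\epsilon t\hat J^2+O(\epsilon^{3/2})$. Substitute this into (10), noting that $\xi'^\top d=O(\epsilon)$. The term $V$ cancels, which proves (i).

### C.4 Adding the Batch: Proof of Lemma 8(ii)

Now condition on the marks and on the observations in $A$. Let $S_A$ be the matrix $S$ for this sample. Put $R=|A|S_A^{-1}$ and $m_j=S_A^{-1}X_j$ for $j\in A$, and take

$$w_j=X_j^\top R\xi=\sum_{i\in B}m_j^\top(g_iX_i-E[gX]).$$

Since $\|\sum_jm_jm_j^\top\|=O(1/n)$, the Lyapunov sum is $O(n^{-1/2})$ and $\|\Gamma\|=O(1)$.

For the last condition in (8), choose signs so that, with $G=\sum_j\pm m_jm_j^\top$,

$$\sum_j\big|E[g^2(m_j^\top X)^2]-Eg^2\,m_j^\top\Sigma m_j\big|=E\big[g^2(X^\top GX-\operatorname{tr}\Sigma G)\big].$$

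This vanishes by Assumption 1(b), however $g$ depends on $X$. Centering contributes only $\sum_j(m_j^\top E[gX])^2=O(1/n)$. Lemma 6(a) therefore verifies (8), with $v=\omega\,Eg^2\,|B|/|A|$.

We also have $\langle w,r\rangle_A=o_P(1)$, because $r$ is fixed on $A$ and $\|\Gamma\|=O(1)$. Therefore

$$\xi^\top e=\langle w,\mathbf Xe\rangle_A+\eta(R\xi)^\top e=-\langle w,r-\mathbf Xe\rangle_A+\eta(R\xi)^\top e+o_P(1).$$

Note that $\|w\|_A^2+\eta|R\xi|^2=\xi^\top R\xi$. Lemma 7 for $(a,w)$, Cauchy–Schwarz and (9) give

$$(\xi^\top e)^2\le\xi^\top R\xi\,\big[F(\theta+e)-F(\theta)\big]+o_P(1). \tag{12}$$

Expand $\xi^\top R\xi$ as a double sum over $B$. By Assumption 1(b), the diagonal part is $(|B|/|A|)\,t_A\,Eg^2+o_P(1)$. The off-diagonal part is centered with variance $O(1/n)$. Substituting into (12) proves (ii). ∎

### C.5 Deriving the Out-of-Sample Bound

Take $m=n$ and zero centers, so that $\theta=\hat\theta_{\mathtt{DPO}}$ and $t\hat J=\hat\lambda$. Combine the two parts of Lemma 8, with $e=d$:

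$$\langle g,r-r'\rangle_B=\frac{|A|}{|B|}\,\xi^\top d+E[gX]^\top d\le\hat\lambda\sqrt{Eg^2}+O(\epsilon^{1/4}). \tag{13}$$

Let $\psi$ be convex and $M$-Lipschitz, and let $s\in[0,M]$. Both may depend on the small sample. Write

$$\psi_s(y)=\min_x\Big\{\psi(x)+\frac{(y-x)^2}{2s}\Big\},\qquad\psi_0=\psi .$$

Put $Y=D-\theta^\top X$ and $g=\psi_s'(Y)$, using a subgradient if $s=0$. Then $g_i\in\partial\psi(r_i-sg_i)$, so

$$\psi_s(r_i)\le\psi(r_i')+g_i(r_i-r_i')-\tfrac s2g_i^2 .$$

Average this over $B$. The averages of $\psi_s(r_i)$ and $g_i^2$ approach their conditional expectations. The empirical laws of $r'$ on $B$ and on $A$ are $o_P(1)$ apart in $W_1$. The latter is within $O(\sqrt\epsilon)$ of the law of $r$ on the small sample. Apply (13) and let $\epsilon\downarrow0$:

$$E\psi_s(Y)\le\frac1n\sum_i\psi(r_i)+\hat\lambda\sqrt{Eg^2}-\frac s2Eg^2+o_P(1), \tag{14}$$

where the sum is over the training sample. The case $s=0$ gives (5).

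For the boxed bound, let $\lambda=\max\{\hat\lambda,\lambda_0\}$ and $\hat\Psi(z)=\int_0^z\hat Q\circ\Phi$. Take $M$ large, $s=\lambda$, and

$$\psi(y)=\max_{|z|\le M}\{zy-\hat\Psi(z)\},\qquad\text{so that}\qquad\psi_\lambda(y)=\max_{|z|\le M}\{zy-\hat\Psi(z)-\lambda z^2/2\}.$$

Young's equality gives $n^{-1}\sum_i\psi(r_i)\le\hat J-E\hat\Psi(Z)$. The two terms involving $g$ in (14) sum to at most $\lambda/2$. Hence

$$E\hat\Psi(Z)+\frac\lambda2+E\psi_\lambda(Y)\le\hat J+\lambda+o_P(1).$$

By (2), the left side is $\mathcal C_{\mathtt{DPO}}$ except for the restriction $|z|\le M$. The unrestricted maximizer satisfies $|z|\le|Y-\hat Q(\frac12)|/\lambda$. Removing the restriction therefore adds at most

$$\frac1\lambda E\Big[(Y-\hat Q(\tfrac12))^2;\ |Y-\hat Q(\tfrac12)|>\lambda M\Big]\le\frac{E(Y-\hat Q(\frac12))^4}{\lambda_0^3M^2}.$$

The numerator is bounded. Let $M\to\infty$, and use $\hat J+\hat\lambda=n\hat J/(n-\mathrm{df})$. ∎

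## D Proofs for Theorems 3 and 4

### D.1 Characterizing the Out-of-Sample Error of ETO

**Lemma 9.** *Let Assumption 1 hold. If $\eta=0$, also impose Assumption 2 and put $\mathrm{df}=p$. Let $\rho$ be the residual vector of ETO and $Y$ its error on a new observation, both including the intercept. Then $n^{-1}\sum_i\rho_i^4=O_P(1)$. Moreover, the empirical law of $\rho$ is within $o_P(1)$ in $W_2$ of the conditional law of $(1-\mathrm{df}/n)Y$.*

*Proof.* This is the usual leave-one-out argument [16, 17]. Put $\bar X=(1,X)$ and

$$\bar S=\sum_i\bar X_i\bar X_i^\top+n\eta\operatorname{diag}(0,I).$$

With probability tending to one, $\bar S\succeq cnI$, and this persists after deleting any two observations. For $\eta>0$ this follows from Assumption 1(c). For $\eta=0$, split the sample into finitely many blocks, so small that Assumption 2 applies to the complement of any two. Since $\|\mathbf D\|=O(1)$, all these fits have bounded coefficients.

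Let $\bar H$ be the hat matrix and $Y_i$ the leave-one-out error. Then $\rho_i=(1-\bar H_{ii})Y_i$, and Assumption 1(a) gives the fourth-moment bound.

The proof of Lemma 6(a) applies to $\bar X$, and $|\operatorname{tr}\bar H-\mathrm{df}|\le1$. So $\bar H_{11}=\mathrm{df}/n+o_P(1)$. This value is bounded away from one and is asymptotically unchanged by deleting two observations.

Deleting observation $i$ moves the coefficients by $\bar S^{-1}\bar X_iY_i=O_P(n^{-1/2})$. Thus, up to $o_P(1)$, the residuals $\rho_1,\rho_2$ are independent given the other observations, and each has the law of $(1-\mathrm{df}/n)Y$. Exchangeability and a second-moment computation give weak convergence in probability. The fourth-moment bounds upgrade it to $W_2$. ∎

### D.2 Proof of Theorem 3

The first identity follows from Lemma 9. Subtracting Theorem 2 gives the comparison.

Suppose $(X,D)$ is Gaussian. Then $Y$ is Gaussian, so Lemma 9 gives $\hat s^2-\hat J^2=o_P(1)$, with both evaluated at $\hat\theta_{\mathtt{ETO}}$. Choose a feasible $a$ with $\langle a,\rho\rangle=\hat J$. Then $\|\rho-\hat Ja\|^2\le\hat s^2-\hat J^2$.

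The objective (3) has the subgradient $2\mathbf X^\top(\rho-\hat Ja)/n=o_P(1)$ at $\hat\theta_{\mathtt{ETO}}$. Strong convexity gives $|\hat\theta_{\mathtt{DPO}}-\hat\theta_{\mathtt{ETO}}|=o_P(1)$. Hence

$$\mathcal C_{\mathtt{DPO}}\ge J(\hat\theta_{\mathtt{DPO}})=\frac n{n-\mathrm{df}}\hat J(\hat\theta_{\mathtt{DPO}})+o_P(1).\qquad∎$$

### D.3 Proof of Theorem 4(a)

By (3), for every $\vartheta$,

$$\hat J(\hat\theta_{\mathtt{DPO}})\le\hat J(\vartheta)+\sqrt\eta\,|\vartheta|. \tag{15}$$

Also $\mathrm{df}\le p$. Take $\vartheta=\hat\theta_{\mathtt{OLS}}$, which is bounded. Theorem 2 and Lemma 9 give the first bound.

For the second, a symmetric two-point $U$ in (6) gives $J(Y)\ge\sqrt{2/\pi}\,E|Y-\operatorname{med}Y|$. With the moment and covariance bounds, this yields $J(\vartheta)\ge c|\vartheta|-C$. So $J$ has a bounded deterministic minimizer $\theta^\circ$, and $\hat J(\theta^\circ)=J(\theta^\circ)+o_P(1)$. Use (15) with $\vartheta=\theta^\circ$. ∎

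### D.4 Proof of Theorem 4(b)

We show that, when its residuals are non-Gaussian, least squares reacts too strongly to a batch to be a near-minimizer of $\hat J$.

Use Section C.1 with the training sample as the pool, so $N=n$, and with an auxiliary penalty $\eta_0\le1$ in place of $\eta$. Let $\theta_c$ and $\theta_c'=\hat\theta_{\mathtt{OLS}}$ be the least-squares slopes of the small sample and the pool. Put $q=1/(\delta-1)$ and $\hat s=\hat s(\hat\theta_{\mathtt{OLS}})$. Then $t\le q+O(\epsilon)$.

We work on the event $\hat\Delta\ge\Delta$, where $\hat s\ge\sqrt\Delta$. Below, $C$ does not depend on $\eta_0$, $M$ or $\epsilon$, while $O(\cdot)$ may also depend on $\Delta$.

Let $Y_i$ be the errors of the small-sample least-squares fit, and $Y$ its error on a new pair. The two coefficient vectors, intercepts included, differ by $\bar S^{-1}\sum\bar X_iY_i$, summed over the $N-m$ additional observations. This has norm at most

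$$C\Big(\frac1n\sum Y_i^2\Big)^{1/2}\le C\sqrt\epsilon .$$

So Lemma 8 applies, with $|d_c|\le C\sqrt\epsilon$.

*Upper bound.* For small $\epsilon$, Lemma 8(i) gives $\eta_0|d|^2\le C\epsilon$. Since $\hat J'\le\hat J(\hat\theta_{\mathtt{OLS}})$, it then gives

$$F(\theta')-F(\theta)\le\epsilon\big[q\hat J(\hat\theta_{\mathtt{OLS}})^2+C\sqrt{\eta_0}\big]+O(\epsilon^{3/2}). \tag{16}$$

*Lower bound.* Let $g$ be $Y$ clipped to $[-M,M]$, and put $\nu=\sqrt{Eg^2}$. Lemma 9 and the fourth-moment bound give

$$\nu\ge(1+q)\hat s-C/M-O(\sqrt\epsilon).$$

For $i\in B$, the quantity $X_i^\top d_c$ equals $Y_i-\rho_i$ minus the change of intercept. Also $E[gY]\ge\nu^2$, and $\|\rho\|_B=\hat s+o_P(1)$ by the fourth-moment bound of Lemma 9. Therefore

$$\langle g,\mathbf Xd_c\rangle_B\ge\nu(\nu-\hat s)-O(\sqrt\epsilon).$$

Since $\theta_c-\theta$ is determined by the small sample, $\xi^\top(\theta_c-\theta)=o_P(1)$. Hence

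$$\xi^\top(\theta_c'-\theta)\ge\epsilon\nu\,(q\hat s-C/M)-O(\epsilon^{3/2}).$$

For large $M$ and small $\epsilon$, Lemma 8(ii) with $e=\theta_c'-\theta$ gives

$$F(\theta_c')-F(\theta)\ge\epsilon\big[q\hat s^2-C/M\big]-O(\epsilon^{3/2}). \tag{17}$$

*Conclusion.* Both $\theta_c'$ and $\theta'$ are independent of the marks, so

$$F(\theta_c')-F(\theta')\le\hat J(\hat\theta_{\mathtt{OLS}})^2-\hat J'^2+C\eta_0\epsilon+o_P(1).$$

Subtracting (16) from (17), we obtain

$$\hat J(\hat\theta_{\mathtt{OLS}})^2-\hat J'^2\ge\epsilon\big[q\Delta-C\sqrt{\eta_0}-C/M\big]-O(\epsilon^{3/2}).$$

Choose $\eta_0$ and $M$, and then $\epsilon$, so that the right side is at least $\epsilon q\Delta/2$. Since $\hat J(\hat\theta_{\mathtt{OLS}})$ is bounded,

$$\hat J(\theta')\le\hat J(\hat\theta_{\mathtt{OLS}})-c_1,\qquad|\theta'|\le C_1,$$

for constants $c_1,C_1>0$ that do not depend on $\eta$ or $\lambda_0$. Now (15) with $\vartheta=\theta'$, Theorem 2 and Lemma 9 give

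$$\mathcal C_{\mathtt{DPO}}\le J(\hat\theta_{\mathtt{OLS}})-(1+q)(c_1-C_1\sqrt\eta)+\lambda_0+o_P(1).$$

Taking $c$ small enough completes the proof. ∎

## E Proof for Proposition 5

We use Assouad's method. Shift demand to $\{\pm1\}$ and double the cost, so that the loss is $|D-w|$. Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$, and set

$$E[D\mid X]=a\sin(v^\top X),\qquad a=\frac1{8\sqrt\delta}.$$

Flipping one coordinate of $v$ changes the law of the sample by Kullback–Leibler divergence at most $4\delta a^2/(1-a^2)<1/8$. By Pinsker's inequality, the posterior mean $\bar v$ satisfies $E|\bar v|^2\le1/4$. Hence $E|\bar v|\le1/2$.

For $W=\theta_0+\theta^\top X$,

$$|D-W|=1-DW+(|W|-1)^+(1+D\operatorname{sign}W).$$

Here $E[DW]=a'\theta^\top v$, with $a'=ae^{-1/2}$. Given $X$, the last factor has mean in $[1-a,1+a]$. By symmetry and convexity, $E(|W|-1)^+$ is smallest at $\theta_0=0$.

Define

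$$k(x)=\sup_{\alpha\ge0}\big\{x\alpha-E(|\alpha Z|-1)^+\big\}.$$

This function is convex, with $k(0)=0$. The maximizer solves $2\phi(1/\alpha)=x$, so $k(x)\sim x/\sqrt{2\log(1/x)}$ as $x\downarrow0$.

For every $v$, the best affine rule costs at most $1-(1+a)\,k\big(a'/(1+a)\big)\le1$. Averaged over $v$ and the data, any algorithm costs at least

$$1-(1-a)\,E\,k\Big(\frac{a'|\bar v|}{1-a}\Big)\ge1-\frac{1-a}2\,k\Big(\frac{a'}{1-a}\Big).$$

The difference between these two bounds is $(\frac12+o(1))\,k(a')$, which is at least $c/\sqrt{\delta\log\delta}$ for large $\delta$. Some $v$ attains at least the average cost. ∎
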